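# Optimal Models Need Exponential Size and Coordination to Agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eaton et al. (2026) showed that on every distribution there is a size $n\le 2^{O(1/\alpha)}$ at which all nearly optimal ReLU networks agree, in the sense that their predictions have mean squared difference at most $\alpha$. The same holds for regression trees, with size meaning depth. This guarantee has two costs: the size may be exponential, and the parties must coordinate on it.

We show that no training method can avoid either cost, however much data it has. Suppose the parties jointly pick one of $L$ arbitrary learners, each of which selects a size $n\le N$ and returns a model that is nearly optimal for that size. For both networks and trees, the best worst-case disagreement is $\Theta(1/\min\{L,\log N\})$. For large trees we find the exact value, $1/(2L)$, which improves the known upper bound by a factor of eight. Finally, suppose models may be suboptimal by a fixed $\varepsilon\in(\frac1{q+1},\frac1q)$, where $q$ is an integer. Then disagreement can be driven to zero exactly when $L>q$, and the optimal rate is $\Theta(N^{-1/q})$.

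## 1 Introduction

Two parties who train on independent samples from one distribution would like their models to make similar predictions. When the model class is not convex, accuracy does not ensure this, since two equally good models may rely on different evidence.

Eaton et al. (2026) gave a general remedy. Let $R(n)$ be the least mean squared error of a ReLU network with $n$ hidden nodes, or of a regression tree of depth $n$. The average of two models of size $n$ has size $2n$. By *anchoring* to this average, they show that models $f,g$ that are $\varepsilon$-optimal at size $n$ satisfy
$$
D(f,g):=\mathbb E[(f(x)-g(x))^2]\le 4\big(R(n)-R(2n)+\varepsilon\big). \tag{1}
$$
A bounded learning curve cannot fall steeply at every doubling, so some $n\le 2^{O(1/\alpha)}$ gives disagreement $O(\alpha+\varepsilon)$. They propose finding such a size by tracing the curve on held-out data.

This leaves two questions. First, is the exponential size necessary? A steep curve makes (1) uninformative, but it need not cause disagreement, and a careful learner might break ties consistently. Second, can the parties choose the size separately? Inequality (1) assumes that they use the same $n$. We answer both questions with matching upper and lower bounds.

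### 1.1 Our Results

Labels and predictions lie in $[-1,1]$. A *learner* $A$ reads a sample and outputs a size $n$ and a model $f$ of at most that size. Its *excess* and its *disagreement* are
$$
\mathcal E(A)=\mathbb E[\mathrm{MSE}(f)-R(n)],\qquad \mathcal D(A)=\mathbb E[D(f,g)],
$$
where $f$ and $g$ come from independent runs. As in (1), a model competes only with models of its own size.

We measure coordination by a *menu* of $L$ learners. Both parties run the same entry, which may be chosen with full knowledge of the distribution. Entries can represent sizes, hyperparameter settings, or the values of $\log_2L$ shared random bits.

For example, take the menu that minimizes empirical risk at sizes $2,4,\dots,2^{L'}$, where $L'=\min\{L,\lfloor\log_2N\rfloor\}$. Summing (1) shows that, as the sample size grows, some entry has
$$
\mathcal E=o(1),\qquad \mathcal D\le 4/L'+o(1). \tag{2}
$$
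This is the guarantee whose limits we determine.

#### 1.1.1 The Reverse Anchoring Method

Our distributions have many weakly informative features. We remove the signal from any feature that the learner uses often. The learner reacts to this change, so we pass to a fixed point, at which two independent runs share almost no informative features. There we prove a converse to (1): a nearly optimal model disagrees with an independent run in proportion to the share of the population that is just becoming predictable at its size. The same fixed point places that share at the sizes the learner prefers.

#### 1.1.2 Warmup: The Exact Cost of Coordination

In Section 3 we improve $4/L$ to $1/(2L)$ for large $N$, by anchoring to both a smaller and a larger model. We then show that $1/(2L)$ is optimal for trees. The case $L=1$ says that for every tree learner and every $\delta>0$, in high enough dimension, some distribution has
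$$
\mathcal D\ge \tfrac12-3\sqrt{\mathcal E}-\delta .
$$
No exact optimizer has disagreement above $1/2$. Thus, in the worst case, the best uncoordinated rule for choosing the depth does no better than the worst rule.

#### 1.1.3 Neural Networks and Regression Trees at Every Size

Our main result, Theorem 4.5, shows that (2) is optimal up to a constant for both classes. For every menu with sizes in $[2,N]$, in high enough dimension, there is one distribution on which every entry has
$$
\mathcal E+\mathcal D\ge \frac{c}{\min\{L,\log_2N\}} .
$$
Guaranteeing excess and disagreement at most $\alpha$ therefore requires both $N=2^{\Omega(1/\alpha)}$ and $L=\Omega(1/\alpha)$. We also give an explicit distribution on which every nearly optimal model, at every size from $2$ to $N$, has an equally accurate twin that disagrees with it by $\Omega(1/\log N)$.

#### 1.1.4 Generalization to a Fixed Tolerance

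One might accept a fixed excess $\varepsilon$ in exchange for much smaller disagreement. Let $\frac1{q+1}<\varepsilon<\frac1q$, and let sizes range from a large enough constant to $N$. In Section 5 we show that with at most $q$ entries, disagreement stays bounded away from zero for all $N$. With $q+1$ or more entries, the optimal rate is $\Theta_\varepsilon(N^{-1/q})$. At tolerance $0.03$, for instance, disagreement $\alpha$ requires size of order $\alpha^{-33}$.

### 1.2 Interpreting the Lower Bounds

The bounds allow any finite sample size and unlimited computation. They cover ensembling, distillation, regularization and any tie-breaking rule, provided the final model is judged at its own size. They are worst-case statements, and are consistent with the faster rates that (1) gives under power-law learning curves.

The dimension of our main construction is polynomial in $L$ and in the largest allowed number of nodes. Shared randomness that grows freely with the dimension is therefore not covered. The constants in Sections 4 and 5 are small and not optimized. We do not determine whether the exact constant $1/2$ also holds for networks.

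### 1.3 Additional Related Work

**Anchoring and Learning Curves.** Eaton et al. (2026, Theorem 3.2) prove that their factor $4$ is tight for stacking, using noisy copies of the target. Our features play a similar role. Their example concerns one algorithm at one prescribed size. Błasiok et al. (2024) use a learning-curve argument to show that optimal networks are multicalibrated at all but polynomially many sizes. We borrow their near-orthogonality idea in Section 3.1. Our lower bound shows that agreement can fail at exponentially many sizes.

**Replicability and Topology.** The idea of locating a hard distribution by a fixed-point theorem comes from Chase, Moran and Yehudayoff (2023); see also Dixon et al. (2023) and Chase et al. (2024). These works concern identical outputs or short lists of outputs. Dixon et al. (2023) and Zhang (2026) bound the shared randomness needed for exact replication. Hopkins, Impagliazzo and Ye (2025) show that approximate replicability of classifiers also needs shared randomness. Regression is different, because over a convex class small excess risk already implies agreement.

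**Instability of Selection.** Best approximation by networks is known to be discontinuous (Kainen, Kůrková and Vogt, 1999; Christof, 2020), and feature selection has inherent limits on its reproducibility (arXiv:2612.31638). We bound disagreement in predictions, for learners that are free to change the model size.

## 2 Preliminaries and a Fixed-Point Lemma

Let $P$ be a distribution on $\mathbb R^p\times[-1,1]$. Norms and inner products of functions are in $L^2(P)$, and $\mathrm{MSE}(f)=\|y-f\|^2$. The class $\mathcal F_n$ consists of functions $\mathbb R^p\to[-1,1]$ of one of two kinds.

- **Networks:** directed acyclic graphs with at most $n$ ReLU nodes, $\sigma(s)=\max\{s,0\}$, whose output is affine in the inputs and the nodes.
- **Trees:** axis-aligned threshold trees of depth at most $n$, with constant leaves.

Put $R(n)=\inf_{f\in\mathcal F_n}\mathrm{MSE}(f)\in[0,1]$. A convex combination of models of sizes $n_i$ has size at most $\sum n_i$. Any linear combination, clipped to $[-1,1]$, has size at most $2+\sum n_i$, since clipping is $\sigma(s+1)-\sigma(s-1)-1$.

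A learner is a measurable function of private randomness and a fixed finite number of i.i.d. examples. It outputs $n\le N$ and a description of some $f\in\mathcal F_n$. Both classes have finite pseudo-dimension. Hence for all $p,n$ and $\eta>0$, approximate empirical risk minimization (ERM) over $\mathcal F_n$ with enough data has excess at most $\eta$ on every $P$ (Anthony and Bartlett, 1999).

In our lower bounds the input is $x=(j,z)$, where $j$ names a subpopulation and $z\in\mathbb R^K$. A model sees $z$ only through an orthogonal projection $\Pi_f$ of rank at most $r$.

- For a network, $\Pi_f$ projects onto the span of the weight vectors that its nodes and its output apply to $z$. Its rank is at most $n+1$, and we set $r=N+1$.
- For a tree, $\Pi_f$ projects onto the coordinates of $z$ that appear in it. We set $r=2^N$.

A symmetric matrix $0\preceq\Theta\preceq I$ will specify how informative each direction is. Let $\mathcal T$ be the set of these matrices, restricted to diagonal ones for trees. Call $\Theta$ *rich* if it has eigenvalue $1$ with multiplicity at least $N$.

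**Definition 2.1 (Overlap).** For networks, $\omega(f,g)=\|\Pi_f\Theta\Pi_g\|_F^2$. For trees, $\omega(f,g)$ is the number of coordinates $v$ with $\Theta_{vv}>0$ that appear in both trees.

The next lemma makes the overlap small while also tuning a second parameter $w$.

**Lemma 2.2 (Fixed point with small overlap).** *Fix a menu $A_1,\dots,A_L$, a number $\delta>0$, and $K\ge N+2Lr^2/\delta$. Let $W$ be a nonempty compact convex subset of a Euclidean space. Let $P_{w,\Theta}$ depend continuously, in total variation, on $(w,\Theta)\in W\times\mathcal T$, and let $\Phi:W\times\mathcal T\to W$ be continuous. Then there is $(w,\Theta)$ such that:*

1. *$w=\Phi(w,\Theta)$, and $\Theta$ is rich;*
2. *for every $i$, independent runs $f,g$ of $A_i$ on $P_{w,\Theta}$ satisfy $\mathbb E\,\omega(f,g)\le\delta$.*

*Proof.* Sample sizes are finite, so the expectation of any bounded function of a learner's output is continuous in $(w,\Theta)$. In particular $B_i=\mathbb E_{f\sim A_i}\Pi_f$ and $B=\sum_iB_i$ are continuous.

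Let $\tau=\delta/r$. Let $\chi$ equal $1$ on $[0,\tau/2]$, equal $0$ on $[\tau,\infty)$, and be linear in between. By Brouwer's theorem, the map $(w,\Theta)\mapsto(\Phi(w,\Theta),\chi(B))$ has a fixed point.

Since $\operatorname{tr}B\le Lr$, at most $2Lr/\tau\le K-N$ eigenvalues of $B$ exceed $\tau/2$. So $\Theta=\chi(B)$ is rich. For networks, $\Theta B_i\Theta\preceq\chi(B)B\chi(B)\preceq\tau I$, and independence gives
$$
\mathbb E\,\omega=\operatorname{tr}(B_i\Theta B_i\Theta)\le\tau r=\delta .
$$
For trees, $\Theta_{vv}>0$ implies $(B_i)_{vv}\le\tau$. Thus $\mathbb E\,\omega=\sum_{v:\Theta_{vv}>0}(B_i)_{vv}^2\le\tau r=\delta$. ∎

## 3 Warmup: The Exact Cost of Coordination

### 3.1 An Upper Bound from Two Anchors

We place each learner between a much smaller anchor and a much larger one. Its output then lies nearly on the sphere that has the two anchors as a diameter.

**Theorem 3.1 (Two-sided anchoring).** *Fix $L,n_0\ge1$ and $\eta>0$, and put $M=\lceil1/\eta\rceil$. For networks or trees in any dimension, there is a menu with sizes in $[n_0,n_0(4M)^{2L}]$ such that, on every distribution, each entry has excess at most $\eta$ and*
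$$
\frac1L\sum_{i=1}^L\mathcal D(A_i)\le\frac1{2L}+15\sqrt\eta .
$$

*Proof.* Let $s_k=n_0(4M)^k$ and $\mathcal N_k=\{s_k,2s_k,\dots,Ms_k\}$. By telescoping, the average of $R(n)-R(n+s_k)$ over $n\in\mathcal N_k$ is at most $\eta$.

Learner $A_i$ privately draws $n$ uniformly from $\mathcal N_{2i-1}$ and runs ERM with excess at most $\eta$. Its output satisfies $\mathbb E[\mathrm{MSE}(f)-R(n+s_{2i-1})]\le2\eta$. For the analysis, set $h_0=0$. For $1\le i\le L$, fix $n\in\mathcal N_{2i}$ and $h_i\in\mathcal F_n$ with $\mathrm{MSE}(h_i)-R(n+s_{2i})\le2\eta$.

Suppose $h\in\mathcal F_n$ with $n\in\mathcal N_k$ and $k\ge1$. Let $\phi$ be the difference of two models, each of which is $h$ or has size at most $Ms_{k-1}$. For any $c\in\mathbb R$, the clipping of $h+c\phi$ has size at most $n+s_k/2+2\le n+s_k$. Clipping does not increase error, and $\|\phi\|\le2$. Taking $c=\langle y-h,\phi\rangle/4$ gives
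$$
\langle y-h,\phi\rangle^2\le4\big(\mathrm{MSE}(h)-R(n+s_k)\big).
$$
So for $f\sim A_i$, each of
$$
\langle y-f,f-h_{i-1}\rangle,\qquad\langle y-h_i,f-h_{i-1}\rangle,\qquad\langle y-h_i,h_i-h_{i-1}\rangle
$$
has expected absolute value at most $\sqrt{8\eta}\le3\sqrt\eta$. The first two bounds give $\mathbb E\langle f-h_i,f-h_{i-1}\rangle\le6\sqrt\eta$. The third gives $\|h_i-h_{i-1}\|^2\le\mathrm{MSE}(h_{i-1})-\mathrm{MSE}(h_i)+6\sqrt\eta$. Since disagreement is twice the variance,
$$
\begin{aligned}
\mathcal D(A_i)&\le2\,\mathbb E\big\|f-\tfrac12(h_{i-1}+h_i)\big\|^2\\
&=\tfrac12\|h_i-h_{i-1}\|^2+2\,\mathbb E\langle f-h_i,f-h_{i-1}\rangle\\
&\le\tfrac12\big(\mathrm{MSE}(h_{i-1})-\mathrm{MSE}(h_i)\big)+15\sqrt\eta .
\end{aligned}
$$
Sum over $i$ and use $\mathrm{MSE}(h_0)\le1$. ∎

### 3.2 Regression Tree Lower Bound

We assign one subpopulation to each entry of the menu. We tune its difficulty so that the depth chosen by that entry can explain, on average, half of its label variance.

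**Theorem 3.2 (Tightness of $1/(2L)$).** *Let $b=\lceil\log_2L\rceil<n_0\le N$ and $\delta>0$, and let $K$ be as in Lemma 2.2. For every menu of $L$ tree learners on $\mathbb R^{1+K}$ with depths in $[n_0,N]$, there is a distribution on which every entry satisfies*
$$
\mathcal D(A_i)\ge\frac1L\Big(\frac12-3\sqrt{L\big(\mathcal E(A_i)+b/n_0\big)}-\delta\Big).
$$

*Proof.* For $w\in[0,1]^L$, define $P_{w,\Theta}$ as follows. Draw $j\in\{1,\dots,L\}$ and $y\in\{\pm1\}$ uniformly and independently. If $y=-1$, set $z=0$. If $y=1$, draw independent bits $z_v$ with means $w_j\Theta_{vv}$. Put
$$
G(\gamma,n)=\frac{1-(1-\gamma)^n}{1+(1-\gamma)^n}.
$$
Let $\Phi_i$ be the projection onto $[0,1]$ of $w_i+\frac12-\mathbb E_{n\sim A_i}G(w_i,n)$, and apply Lemma 2.2. If $w_i\in\{0,1\}$ then $\Phi_i=\frac12$. So at the fixed point $0<w_i<1$, and
$$
\mathbb E_{n\sim A_i}G(w_i,n)=\tfrac12 . \tag{3}
$$

First, fix a tree $f\in\mathcal F_n$ and condition on subpopulation $j$, writing $\|\cdot\|_j$ for the conditional norm. Let $\rho$ be the probability, given $y=1$, of reaching the same leaf as $z=0$. That path tests at most $n$ coordinates, so $\rho\ge(1-w_j)^n$. Hence $G_f:=\frac{1-\rho}{1+\rho}\le G(w_j,n)$.

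The function $\hat f=\mathbb E[y\mid j,\text{leaf}]$ equals $-G_f$ at that leaf and $1$ at all other reachable leaves. Direct calculation gives $\mathbb E[\hat f\mid j,y]=G_fy$ and $\|\hat f\|_j^2=G_f$. Therefore
$$
e_j(f,n):=\|y-f\|_j^2-1+G(w_j,n)=\big(G(w_j,n)-G_f\big)+\|f-\hat f\|_j^2, \tag{4}
$$
and both terms on the right are nonnegative.

Next we compare with the optimum. Since $\Theta$ is rich, a tree can identify $j$ with $b$ splits and then test $n-b$ coordinates with $\Theta_{vv}=1$. Thus $R(n)\le1-\frac1L\sum_jG(w_j,n-b)$. For $\gamma<1$, we have $G(\gamma,n)=\tanh(cn)$ with $c=-\frac12\ln(1-\gamma)$. Concavity gives $G(\gamma,n-b)\ge G(\gamma,n)-b/n$, and this also holds for $\gamma=1$. It follows that $\frac1L\sum_je_j(f,n)\le\mathrm{MSE}(f)-R(n)+b/n_0$, and so
$$
\bar e:=\mathbb E_{A_i}e_i(f,n)\le L\big(\mathcal E(A_i)+b/n_0\big).
$$

Finally, take independent runs $f,g$ of $A_i$ and work on subpopulation $i$. With probability at least $1-\delta$, their overlap is zero. In that case $\hat f$ and $\hat g$ are independent given $y$, and
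$$
\|\hat f-\hat g\|_i^2=G_f+G_g-2G_fG_g .
$$
The right side always lies in $[0,1]$. By (3) and (4), $|\mathbb EG_f-\frac12|\le\bar e$. Hence
$$
\mathbb E\|\hat f-\hat g\|_i^2\ge a:=\big(\tfrac12-2\bar e^2-\delta\big)_+ .
$$
The errors $f-\hat f$ and $g-\hat g$ are i.i.d., so by (4) their difference has mean squared norm at most $2\bar e$. The triangle inequality and $a\le\frac12$ give
$$
\mathbb E\|f-g\|_i^2\ge\big(\sqrt a-\sqrt{2\bar e}\big)_+^2\ge a-2\sqrt{\bar e}.
$$
If $\bar e\le1/36$, this is at least $\frac12-3\sqrt{\bar e}-\delta$. Otherwise that bound is negative and holds trivially. Subpopulation $i$ has mass $1/L$, which proves the claim. ∎

Thus $1/(2L)$ is the exact value for deep trees as the excess tends to zero. For $L=1$ we have $b=0$, so every depth $n\ge1$ is allowed. An exactly optimal tree equals the mean label on each leaf, which implies $\|f-y/2\|=\|y\|/2\le\frac12$. So $\frac12$ is also the largest disagreement that an exact optimizer can have.

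## 4 Neural Networks and Regression Trees at Every Size

The preceding example is easy for a network, because one node can add up all the features. We now put the signal in their variance, so that a dense linear combination is no more useful than a single coordinate.

Let $J=\lfloor\log_2N\rfloor$ and $\gamma_j=2^{-j-1}$, and let $w$ be a probability vector on $\{0,\dots,J\}$. For the rest of the paper, $P_{w,\Theta}$ is defined by
$$
j\sim w,\qquad t\sim\mathrm{Unif}[-\gamma_j,\gamma_j],\qquad z\sim\mathcal N(0,I+t\Theta),\qquad x=(j,z),\qquad y=\operatorname{sign}(t).
$$
This family is continuous in total variation. The quantity
$$
u_j(n)=2\gamma_j\sqrt n=2^{-j}\sqrt n
$$
is the signal-to-noise ratio available on subpopulation $j$ at size $n$. We write $D_j(f,g)$ for disagreement conditional on $j$, and $w[k,\ell]=\sum_{j=k}^\ell w_j$.

### 4.1 The Reverse Anchoring Inequality

We first show that a model can predict well wherever $u_j(n)$ is large.

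**Lemma 4.1 (Achievable accuracy).** *If $\Theta$ is rich and $2\le n\le N$, then*
$$
1-R(n)\ge\sum_jw_j\Big(1-\frac{160}{u_j(n)}\Big)_+\qquad\text{and}\qquad1-R(n)\ge\Big(\frac{w_0}{56}\Big)^2 .
$$

*Proof.* Let $z_1,\dots,z_N$ be coordinates along orthonormal vectors fixed by $\Theta$, chosen from the standard basis for trees. Given $t$, they are i.i.d. $\mathcal N(0,1+t)$. Let $\mu(t)=\mathbb E[h(z_1)\mid t]$, with $h$ chosen as follows.

- For networks, $h=\sigma$. Then $\mu(t)=\sqrt{(1+t)/2\pi}$, so $\mu'(t)\ge1/\sqrt{12\pi}$. The variance of $h(z_1)$ given $t$ is at most $3/4$.
- For trees, $h(s)=\mathbf 1\{s>1\}$. Then $\mu'(t)=\frac12a^3\varphi(a)\ge1/14$, where $\varphi$ is the standard normal density and $a=(1+t)^{-1/2}\in[\sqrt{2/3},\sqrt2]$. The variance is at most $1/4$.

In both cases the variance is at most $50(\min\mu')^2$.

The first claim is trivial unless $u_0(n)\ge160$. Let $\ell$ be the largest $j$ with $u_j(n)\ge160$, put $k=n-4\ge n/2$, and let $T=\frac1k\sum_{v\le k}h(z_v)-\mu(0)$. Chebyshev's inequality gives
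$$
\Pr[yT\le0\mid j]\le\frac1{\gamma_j}\int_0^\infty\min\Big\{1,\frac{100}{nt^2}\Big\}\,dt=\frac{40}{u_j(n)} .
$$
So the predictor $\mathbf 1\{j\le\ell\}\operatorname{sign}(T)$ has error at most $160/u_j(n)$ for $j\le\ell$, and error $1$ otherwise. For trees it has depth $k+1$. For networks it is the bounded limit, as $\beta\to\infty$, of the $(k+4)$-node networks
$$
\sigma(\beta T+c)-\sigma(\beta T-c)-c,\qquad c=\sigma(\ell+1-j)-\sigma(\ell-j).
$$

For the second claim use $h=\mathbf 1\{z_1>1\}$, which is a depth-one tree and a bounded limit of two-node networks. From $\mu'\ge1/14$ we get $\mathbb E[yh\mid j]\ge\gamma_j/28$, so $\mathbb E[yh]\ge w_0/56$. The predictor $(w_0/56)h$ therefore has error at most $1-(w_0/56)^2$. ∎

Next we show that correlation with the label forces disagreement with every model of small overlap. The proof is a Cramér–Rao argument applied to $f-g$. The tree case adapts the decision-tree inequality of O'Donnell and Servedio (2007).

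**Lemma 4.2 (Correlation forces disagreement).** *For $2\le n\le N$, $f\in\mathcal F_n$, $g\in\mathcal F_N$ and every $j$,*
$$
\mathbb E[yf\mid j]\le u_j(n)\sqrt{D_j(f,g)+\omega(f,g)} .
$$

*Proof.* Fix $j$, and write $\omega=\omega(f,g)$. Let $\mathbb E_t$ and $\|\cdot\|_t$ refer to $z\sim\mathcal N(0,\Sigma)$, where $\Sigma=I+t\Theta\succeq I/2$. Let $F(t)=\mathbb E_tf$. Since $f$ is bounded, we may differentiate $F$ by differentiating the density. We claim that
$$
|F'(t)|\le\sqrt{2(n+1)}\,\|f-g\|_t+\sqrt{2\omega}. \tag{5}
$$

*Networks.* For bounded $h$, define the symmetric matrix
$$
H_h=\mathbb E_t\big[h(z)(\Sigma^{-1}zz^\top\Sigma^{-1}-\Sigma^{-1})\big].
$$
Then $F'(t)=\frac12\operatorname{tr}(H_f\Theta)$. For symmetric $Q$, the number $\operatorname{tr}(H_hQ)$ is the covariance of $h$ with $z^\top\Sigma^{-1}Q\Sigma^{-1}z$. This quadratic form has variance $2\|\Sigma^{-1/2}Q\Sigma^{-1/2}\|_F^2\le8\|Q\|_F^2$. Hence $\|H_h\|_F\le\sqrt8\,\|h\|_t$.

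The matrix $H_f$ is also the Hessian at $0$ of $a\mapsto\mathbb E_tf(z+a)$, which depends only on $\Pi_fa$. So $H_f=\Pi_fH_f\Pi_f$, and likewise for $g$. Therefore
$$
\operatorname{tr}(H_f\Theta)=\operatorname{tr}(H_f\Pi_f\Theta)=\operatorname{tr}(H_{f-g}\Pi_f\Theta)+\operatorname{tr}(H_g\Pi_f\Theta\Pi_g).
$$
Now (5) follows from Cauchy–Schwarz, $\|\Pi_f\Theta\|_F^2\le n+1$, and $\|g\|_t\le1$.

*Trees.* The coordinates are independent given $t$. The derivative in $t$ of the log density of $z_v$ is
$$
s_v=\frac{\Theta_{vv}}{2\Sigma_{vv}}\Big(\frac{z_v^2}{\Sigma_{vv}}-1\Big).
$$
It has mean zero and second moment at most $2$, and it vanishes if $\Theta_{vv}=0$. Let $I_v$ indicate that the path of $z$ through $f$ tests coordinate $v$. Neither $I_v$ nor $(1-I_v)f$ depends on $z_v$. Thus
$$
F'(t)=\sum_v\mathbb E_t[fs_v]=\sum_v\mathbb E_t[fI_vs_v].
$$
The variables $I_vs_v$ are orthogonal. Indeed, the event that $v$ and $v'$ are both tested, with $v$ tested first, does not depend on $z_{v'}$. So $s_vs_{v'}$ integrates to zero on that event, and the same holds for the opposite order.

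Let $\psi_1$ be the sum of $I_vs_v$ over coordinates absent from $g$, and let $\psi_2$ be the sum over the rest. Then $\|\psi_1\|_t^2\le2\,\mathbb E_t\sum_vI_v\le2n$ and $\|\psi_2\|_t^2\le2\omega$. Also $\mathbb E_t[g\psi_1]=0$. Hence $F'(t)=\mathbb E_t[(f-g)\psi_1]+\mathbb E_t[f\psi_2]$, which gives (5).

In both cases, since $2n+4\le4n$, inequality (5) yields $|F'(t)|\le2\sqrt n\,(\|f-g\|_t^2+\omega)^{1/2}$. By Jensen's inequality,
$$
\mathbb E[yf\mid j]=\frac1{2\gamma_j}\int_0^{\gamma_j}\big(F(t)-F(-t)\big)\,dt\le\frac12\int_{-\gamma_j}^{\gamma_j}|F'(t)|\,dt\le2\gamma_j\sqrt n\sqrt{D_j(f,g)+\omega}.\qquad∎
$$

Combining the two lemmas gives the inequality behind all our remaining lower bounds.

**Lemma 4.3 (Reverse anchoring).** *Let $\Theta$ be rich, and let $f\in\mathcal F_n$ and $g\in\mathcal F_{n'}$ with $2\le n,n'\le N$. Put $a_j=\min\{u_j(n),1+u_j(n')\}$. For every $\lambda>0$,*
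$$
\mathrm{MSE}(f)-R(n)+\lambda\big(D(f,g)+\omega(f,g)\big)\ge\sum_jw_j\Big[\Big(1-\frac{160}{u_j(n)}\Big)_+-\min\Big\{1,\frac{a_j^2}\lambda\Big\}\Big].
$$

*Proof.* Let $d_j=D_j(f,g)+\omega(f,g)$, which is symmetric in $f$ and $g$. Apply Lemma 4.2 to each model, and use $\mathbb E[yf\mid j]\le\mathbb E[yg\mid j]+\sqrt{d_j}$. This gives $\mathbb E[yf\mid j]\le a_j\sqrt{d_j}$. Since $y^2=1$,
$$
1-\mathbb E[(y-f)^2\mid j]\le\min\{1,2a_j\sqrt{d_j}\}\le\min\{1,a_j^2/\lambda\}+\lambda d_j .
$$
Average over $j$ and compare with Lemma 4.1. ∎

### 4.2 The Lower Bound

For a threshold $U$, let $\ell_U(n)=\max\{0,\lfloor\log_2(\sqrt n/U)\rfloor\}$. This is the subpopulation that is just becoming predictable at size $n$. We have
$$
U2^{\ell_U(n)-j}\le u_j(n)<2U2^{\ell_U(n)-j}, \tag{6}
$$
where the left inequality requires $n\ge U^2$. In this subsection $\ell=\ell_{320}$.

Call $w$ *smooth* if $w_0\ge1/15$ and $w_{j'}\le\frac32w_j$ whenever $|j-j'|=1$. For smooth weights, the positive terms in Lemma 4.3 outweigh the negative ones.

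**Lemma 4.4 (Smooth weights).** *In the setting of Lemma 4.3, let $w$ be smooth and let $k=\min\{\ell(n),\ell(n')\}$. Then*
$$
\mathrm{MSE}(f)-R(n)+2^{45}\big(D(f,g)+\omega(f,g)\big)\ge2^{-21}\,w[k,\ell(n)] .
$$

*Proof.* Take $\lambda=2^{45}$ and write $\ell=\ell(n)$. Suppose first that $n\ge320^2$. We bound the bracket in Lemma 4.3 using (6) and $641^2<2^{19}$.

- For $k-12\le j\le\ell$, the first term is at least $\frac12$ and $a_j\le641\cdot2^{12}$. The bracket is at least $\frac14$.
- For $j<k-12$, the bracket is at least $-160/u_j(n)\ge-2^{j-k-1}$. By smoothness these terms total at least $-\frac12w_k\sum_{s\ge13}(3/4)^s\ge-w_k/16$.
- For $j>\ell$, the bracket is at least $-2^{-26}4^{\ell-j}$. By smoothness these terms total at least $-w_\ell/16$.

The sum is therefore at least $w[k,\ell]/8$.

Now suppose $n<320^2$, and put $d=D(f,g)+\omega(f,g)$. Lemma 4.2 and Jensen's inequality give
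$$
1-\mathrm{MSE}(f)\le2\,\mathbb E[yf]\le640\sqrt d\le320^2/\lambda+\lambda d .
$$
By the second part of Lemma 4.1, the left side of the claim is at least $840^{-2}-2^{-28}\ge2^{-21}$. ∎

It remains to place weight on every subpopulation, with extra weight wherever the learners choose to stop.

**Theorem 4.5 (Size and coordination are both necessary).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $L\ge1$ and $K\ge CL^2r^2$. For every menu of $L$ network learners, or of $L$ tree learners, on $\mathbb R^{1+K}$ with sizes in $[2,N]$, there is a distribution with labels in $\{\pm1\}$ on which every entry satisfies*
$$
\mathcal E(A_i)+\mathcal D(A_i)\ge\frac c{\min\{L,\log_2N\}} .
$$

*Proof.* For a probability vector $\nu$ on $\{0,\dots,J\}$, define
$$
(S\nu)_j=\sum_k\nu_k\frac{(2/3)^{|j-k|}}{Z_k},\qquad Z_k=\sum_{j=0}^J(2/3)^{|j-k|}\le5 .
$$
Then $S\nu$ is a probability vector, its adjacent entries are within a factor $3/2$, and $S\nu\ge\nu/5$ entrywise.

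Let $\nu^i$ be the law of $\ell(n)$ when $A_i$ runs on $P_{w,\Theta}$. Let $e_0$ be the point mass at $0$, and let $\pi$ be uniform on $\{0,\dots,J\}$. Apply Lemma 2.2 with $\delta=2^{-74}/L$ and
$$
\Phi(w,\Theta)=S\Big(\frac13e_0+\frac13\pi+\frac1{3L}\sum_i\nu^i\Big).
$$
At the fixed point, $w$ is smooth and $w\ge\frac1{15}(\pi+\nu^i/L)$ for every $i$.

Take independent runs $(n,f)$ and $(n',g)$ of $A_i$, and let $k$ be as in Lemma 4.4. The interval $[k,\ell(n)]$ is nonempty, so its $\pi$-mass is at least $1/(J+1)$. If $n''$ is the size chosen by a third independent run, exchangeability gives
$$
\mathbb E\,\nu^i[k,\ell(n)]\ge\Pr[n'\le n''\le n]\ge\tfrac16 .
$$
Taking expectations in Lemma 4.4,
$$
\mathcal E(A_i)+2^{45}\big(\mathcal D(A_i)+\delta\big)\ge\frac{2^{-21}}{15}\Big(\frac1{J+1}+\frac1{6L}\Big).
$$
The term $2^{45}\delta$ is at most half of the right side. Since $\mathcal E(A_i)\ge0$, the theorem follows. ∎

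Together with (2), this determines the optimal rate. Lemma 4.4 also gives an example that does not depend on any learner.

**Corollary 4.6 (Disagreement at every size).** *Let $N\ge2$, $K=2r$, $\Theta=I$ and $w=S(\frac12e_0+\frac12\pi)$. For every $2\le n\le N$ and every $f\in\mathcal F_n$, there is $g\in\mathcal F_n$ with $\mathrm{MSE}(g)=\mathrm{MSE}(f)$ and*
$$
D(f,g)\ge\frac{c'}{\log_2N}-\big(\mathrm{MSE}(f)-R(n)\big),
$$
*where $c'>0$ is an absolute constant.*

*Proof.* Let $g(j,z)=f(j,Oz)$, where $O$ is an orthogonal matrix for networks and a permutation matrix for trees. Since $K=2r$, we can choose $O$ so that $\Pi_f\Pi_g=0$, and then $\omega(f,g)=0$. The distribution is invariant under $O$, so the two errors are equal. Apply Lemma 4.4 with $n'=n$, using $w_{\ell(n)}\ge1/(10(J+1))$. ∎

## 5 Generalization to a Fixed Tolerance

A learner that is allowed a fixed excess can use part of its size to average independent runs, as in bagging (Breiman, 1996). We show that this strategy is optimal, both in the number of menu entries and in the rate.

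**Theorem 5.1 (Threshold and exponent).** *Let $q\ge1$ be an integer and let $\frac1{q+1}<\varepsilon<\frac1q$. There are $c_\varepsilon,n_\varepsilon>0$ such that the following holds for networks and for trees. Let $n_\varepsilon\le n_0\le N$, put $\Lambda=N/n_0$, and consider menus with sizes in $[n_0,N]$.*

1. *In every dimension there is a menu of $q+1$ learners such that, on every distribution, some entry has $\mathcal E\le\varepsilon$ and $\mathcal D\le4\Lambda^{-1/q}$.*
2. *For every $L$, in all sufficiently large dimensions, every menu of $L$ learners has a distribution on which each entry with $\mathcal E\le\varepsilon$ has $\mathcal D\ge c_\varepsilon\Lambda^{-1/q}$.*
3. *If $L\le q$, the conclusion of part 2 improves to $\mathcal D\ge c_\varepsilon$.*

*Proof. Part (1).* Let $M=\lfloor\Lambda^{1/q}\rfloor$, $n_i=n_0M^i$ and $\eta=\varepsilon-\frac1{q+1}$. Entry $0$ outputs the zero function with size $n_0$. For $1\le i\le q$, entry $i$ averages $M$ independent ERM runs over $\mathcal F_{n_{i-1}}$, each with excess at most $\eta$, and reports size $n_i$.

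Every entry has $\mathcal D\le2/M\le4\Lambda^{-1/q}$. Entry $0$ has excess at most $1-R(n_0)$. By convexity, entry $i\ge1$ has excess at most $R(n_{i-1})-R(n_i)+\eta$. These $q+1$ bounds sum to at most $1+q\eta$, so one of them is at most $\varepsilon$.

For the lower bounds, put $\kappa=\frac1q-\varepsilon$, $U=640/\kappa$, $n_\varepsilon=U^2$ and $\ell=\ell_U$. By (6), $160/u_j(n)\le\kappa/4$ for $j\le\ell(n)$. The numbers $a_j$ are nonincreasing. So for any $0\le k\le\ell(n)$, Lemma 4.3 gives
$$
\mathrm{MSE}(f)-R(n)+\lambda\big(D(f,g)+\omega(f,g)\big)\ge w[k,\ell(n)]-\frac\kappa4-\frac{a_k^2}\lambda . \tag{7}
$$

*Part (2).* Let $m_s=n_0\Lambda^{s/q}$ for $0\le s\le q$. Let $w$ put mass $1/q$ on each of $\ell(m_0),\dots,\ell(m_{q-1})$, counted with multiplicity. Set $\lambda=16U^2\Lambda^{1/q}/\kappa$ and $\delta=\kappa/(4\lambda)$. Apply Lemma 2.2 with $\Phi$ constantly equal to this $w$.

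Given a size $n$, choose $s<q$ with $m_s\le n\le m_{s+1}$, and put $k=\ell(m_s)$. Then $w[k,\ell(n)]\ge1/q$ and $a_k\le u_k(n)\le2U\Lambda^{1/(2q)}$. Taking expectations in (7) over two independent runs of any entry,
$$
\mathcal E+\lambda(\mathcal D+\delta)\ge\frac1q-\frac\kappa2=\varepsilon+\frac\kappa2 .
$$
So $\mathcal E\le\varepsilon$ implies $\mathcal D\ge\kappa/(4\lambda)$.

*Part (3).* Set $m=\lceil8/\kappa\rceil$, $\lambda=36U^2/\kappa$ and $\delta=\kappa/(8\lambda m^2)$. Let $\nu^i$ now be the law of the smallest value of $\ell(n)$ among $m$ independent runs of $A_i$. Apply Lemma 2.2 with $\Phi=\frac1L\sum_i\nu^i$.

Take one run $(n,f)$ of $A_i$. Among $m^2$ further independent runs, let $(n',g)$ be one of least size. Bounding its contribution by the sum over all these runs gives
$$
\mathbb E[D(f,g)+\omega(f,g)]\le m^2(\mathcal D+\delta).
$$
Let $k=\min\{\ell(n),\ell(n')\}$, so that $a_k\le1+2U\le3U$.

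Draw $j\sim\nu^i$ independently. The event $j>\ell(n)$ makes a specified run the strict minimum of $m+1$ runs. The event $j<\ell(n')$ makes a specified group of $m$ runs have the strictly smallest minimum among $m+1$ such groups. Each event has probability at most $1/(m+1)$. Hence
$$
\mathbb E\,w[k,\ell(n)]\ge\frac1L\Big(1-\frac2{m+1}\Big)\ge\frac1q-\frac\kappa4 .
$$
Taking expectations in (7) gives $\mathcal E+\lambda m^2(\mathcal D+\delta)\ge\varepsilon+\kappa/4$. So $\mathcal E\le\varepsilon$ implies $\mathcal D\ge\kappa/(8\lambda m^2)$, which depends only on $\varepsilon$. ∎
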